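# How Many Clusters? Optimal Sample Complexity for Large Gaussian Mixture Models with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering a large dataset raises the question of how many clusters it has. The usual answer is to find every cluster and then count. This paper determines what the count alone costs in the Gaussian mixture model with random centers and outliers. Let all cluster weights be at least $1/M$, let $\sigma$ bound the noise level in dimension $p$, and put $\lambda=p/(1+\sigma^2)^2$. If $p\gtrsim(1+\sigma^2)\log M$ and $\sigma\le M^{1/20}$, the minimax sample size for estimating the number of clusters within $\varepsilon M$ is of order

$$\frac{M}{\log M}\log^2\frac1\varepsilon+\frac{M\log M}{\lambda(1+\lambda)}.$$

For fixed $\sigma$, an explicit critical dimension is found at which the sample size drops from at least $M^{1+\delta}$ to order $M/\log M$. As a consequence, clusters can be counted from fewer observations than there are clusters, even when no method can match a typical observation with another member of its cluster.

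## 1 Introduction

Modern clustering problems can have thousands or millions of groups, mixed with background observations that belong to none. The number of groups is rarely known. It is an input to $k$-means and EM, and it is often the quantity of interest itself.

Zhou, Gallivan and Barbu (2023) proposed a model for such data, in which the cluster centers and the outliers are drawn from a standard Gaussian. Their algorithm, SCRLM, returns the number of clusters $m$ by extracting all of them. If the smallest weight is $1/M$, their guarantee requires more than $M\log M$ observations, variances below $0.6$, and a suitable bandwidth.

Counting might be much cheaper. Without noise it is the support size problem, for which order $M/\log M$ observations suffice (Valiant and Valiant, 2011; Wu and Yang, 2019). However, the optimal estimator of Wu and Yang combines the numbers of clusters seen once, twice, and so on, with large coefficients of alternating sign. Noise hides exactly these small clusters, and outliers look like clusters seen once.

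This paper makes four contributions.

1. The minimax sample complexity of estimating $m$ is determined up to absolute constants, jointly in $M,p,\sigma$ and the accuracy, including exact estimation. The optimal estimator needs no bandwidth and does not know the variances or the outlier fraction.
2. For a fixed common variance, the dimension at which a sublinear sample becomes sufficient is determined with its exact constant. The upper bound is attained in polynomial time.
3. Counting is shown to cost as much as exact clustering when $\lambda\le1$. It succeeds where clustering is impossible when $1\ll\lambda\ll\log M$.
4. The lower bounds hold against all estimators, even without outliers. They come from a total variation bound between two mixtures that both contain many clusters.

Section 2 reviews earlier work. Section 3 gives the model, the algorithms and the guarantees. Section 4 compares counting with clustering, and Section 5 lists what remains open. Proofs are in the appendices.

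## 2 Literature Review

Estimating the order of a mixture is a classical problem. Keribin (2000) proved consistency of penalized likelihood for a fixed mixture. Gassiat and Naulet (2026) study minimax error rates and sample sizes for exact recovery of the order of separated Gaussian location mixtures. Qing (2026) uses singular value thresholding. The present paper also covers samples in which most components never appear.

For discrete distributions, Valiant and Valiant (2011) discovered the $M/\log M$ rate. Wu and Yang (2019) found the optimal dependence on the accuracy, using Chebyshev polynomials and moment matching. Their result is the noiseless case of Theorem 1, and their approach is the starting point here. Chien, Milenkovic and Nedich (2020) allow sampling artifacts, with observations that remain discrete.

For clustering itself, Even, Giraud and Verzelen (2024) obtained the information threshold. In the notation of this paper, it corresponds to $N\asymp M\log M/\lambda$ for small $\lambda$. They, and Carpentier and Verzelen (2026), give evidence that efficient algorithms need more. In record linkage, Johndrow, Lum and Dunson (2017) observed in simulations that a population size can be estimated when the linkage is poor. Chen, Shrivastava and Steorts (2018) count entities from a sample of matched pairs. Rush, Skerman, Wein and Yang (2023) showed that, for low-degree polynomials in certain graph models, counting communities is no easier than finding them.

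Several tools below are borrowed. Approximation by polynomials that lack their low-order terms goes back to Lorentz (1977). Algorithm 1 removes clusters one at a time, as SCRLM does. The use of extreme observations in Algorithm 2 recalls sparse mixture detection (Donoho and Jin, 2004). The lower bounds use the Poisson isometry of Last and Penrose (2011). They extract variance from an independent part of the data, as Schramm and Wein (2022) do for low-degree polynomials. One step is a soft covering argument in the style of Han and Verdú (1993).

In summary, the cost of counting without noise and the cost of clustering with noise were both understood. To the author's knowledge, the cost of counting with noise was not.

## 3 Estimating the Number of Clusters

The centers $\mu_1,\dots,\mu_m$ are independent $\mathcal N(0,I_p)$ vectors. Given the centers, $x_1,\dots,x_N$ are independent with law

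$$\sum_{j=1}^m w_j\,\mathcal N(\mu_j,\sigma_j^2I_p)+w_{-1}\,\mathcal N(0,vI_p).\tag{1}$$

The mixture is called *admissible* if $w_j\ge1/M$ and $\sigma_j\le\sigma$ for $1\le j\le m$, and $0<v\le1+\sigma^2$. Some lower bound on the weights is needed for $m$ to be estimable. The choice $v=1$ gives the model of Zhou et al. (2023). With $v=1+\sigma^2$ and $\sigma_j=\sigma$, an outlier has the same marginal law as any other observation.

Let $N^*(\varepsilon)$ be the least $N$ for which some estimator satisfies

$$\mathbb P(|\hat m-m|\le\varepsilon M)\ge0.9$$

for every admissible mixture. The probability includes the centers. The estimator may be randomized and may depend on $M,p,\sigma,\varepsilon$. Define $N^*_=(\varepsilon)$ in the same way for the mixtures with all $\sigma_j=\sigma$. Throughout, $\ell=\log M$.

### 3.1 Counting from the Large Clusters

If the sample size is $\mathrm{Poi}(sM)$, the cluster sizes $N_j$ are independent Poisson variables with means $t_j=sMw_j\ge s$. Both algorithms approximate $\sum_j a_{N_j}$, with coefficients $a_i$ that vanish for $i\le\kappa$. Small clusters therefore never have to be found.

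Given an integer $\kappa\ge1$ and $s>0$, let $n=\lceil220\kappa/s\rceil$, $L=2\kappa n$ and $R=10L$. With $\mathsf T_n$ the Chebyshev polynomial, set

$$f(t)=\frac{R\,(1-\mathsf T_n(1-2t/R))}{2n^2t},\qquad H(y)=\sum_{i=\kappa}^{2\kappa}\binom{2\kappa}{i}y^i(1-y)^{2\kappa-i},$$

$$P(t)=H(f(t))\sum_{i=0}^{\kappa}\frac{t^i}{i!},\qquad a_i=1-P^{(i)}(0).\tag{2}$$

To find the large clusters, take two disjoint blocks of $\lfloor p/2\rfloor$ coordinates. Let $\langle\cdot,\cdot\rangle_1$ and $\langle\cdot,\cdot\rangle_2$ be the inner products on these blocks, divided by $\lfloor p/2\rfloor$. For a set $S$ of $k$ indices define

$$V(S)=\frac1{k(k-1)}\sum_{i\ne j\in S}\langle x_i,x_j\rangle_1,\qquad W(i,S)=\frac1{|S\setminus\{i\}|}\sum_{j\in S\setminus\{i\}}\langle x_i,x_j\rangle_2 .$$

**Algorithm 1 (Counting by peeling).** The input is the data and $M$. The absolute constant $C_1$ is from Proposition 1.

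1. Put $s=N/(2M)$. Draw $N'\sim\mathrm{Poi}(sM)$ and keep the first $\min(N,N')$ observations.
2. If $s\le16\ell$, let $\kappa=\lfloor\sqrt{s\ell}/1000\rfloor$ and take $a_i$ from (2). Otherwise let $\kappa=\lfloor s/2\rfloor$ and $a_i=\mathbf 1\{i>\kappa\}$.
3. Let $k=\min(\kappa,\lfloor p/(C_1\ell)\rfloor)$.
4. While some $k$-set $S$ of remaining observations has $V(S)\ge0.95$, take the first such set in a fixed order. Remove the group $G$ of all remaining $i$ with $W(i,S)\ge1/2$. Stop if $G$ is empty.
5. Output $\hat m=\sum_G a_{|G|}$.

In lower dimension, even large clusters overlap. The second algorithm uses only the rare clusters far from the origin, where there is more room. Write $\|x\|_*=\|x\|/\sqrt p$. For constants $u>1$, $b>2\alpha>0$ and $K$ from Proposition 2, define

$$\Omega=\{y:\sqrt u\le\|y\|_*\le\sqrt u+\alpha\},$$

$$A_t(y)=\{x:\|x-y\|_*\le\sigma+t,\ \|x\|_*\ge\sqrt{u+\sigma^2}-t\}.$$

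Let $Y\subset\Omega$ be an $\alpha$-net of $\Omega$ for $\|\cdot\|_*$, of size $e^{O(p)}$. Let $\pi_i$ be the probability of $\Omega$ under $\mathcal N(0,(1+\sigma^2/i)I_p)$.

**Algorithm 2 (Counting from the periphery).** The input is the data, $M$, $\sigma$ and $\varepsilon$.

1. Perform Step 1 of Algorithm 1, and call the retained set $X$.
2. Call $S\subset X$ *isolated* if $K\le|S|\le\ell$, its mean lies in $\Omega$, and $S=X\cap A_{2\alpha}(y)=X\cap A_b(y)$ for some $y\in Y$.
3. Choose a maximal family of disjoint isolated sets. Let $\hat n_i$ be the number of its members of size $i$, divided by $\pi_i$.
4. With $\kappa=\max(K,\lceil\log(2/\varepsilon)\rceil)$ and $a_i$ from (2), output $\hat m=\sum_{\kappa<i\le\ell}a_i\hat n_i$.

### 3.2 Theoretical Guarantees

The following notation is used in the statements.

- $\theta=1/(1+\sigma^2)$: the correlation between two members of a cluster with variance $\sigma^2$.
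- $\lambda=\theta^2p$: the signal-to-noise ratio of their inner product.
- $\psi(u)=\frac12(u-1-\log u)$: the large deviation rate of a center with squared norm $up$.
- $I(u)=\frac12\log(1+\sigma^{-2})+\frac\theta2(u-1)$: the information per coordinate that one observation carries about such a center.
- $\varepsilon_0=1/4000$.

**Assumption 1.** $\sigma\le M^{1/20}$ and $p\ge C_0(1+\sigma^2)\log M$, where $C_0$ is a sufficiently large absolute constant.

For $\sigma\ge1$, the second condition is the usual requirement that centers be at least of order $\sigma\sqrt{\log M}$ apart.

**Theorem 1.** *Under Assumption 1, for $M$ larger than an absolute constant and $1/(4M)\le\varepsilon\le\varepsilon_0$,*

$$N^*(\varepsilon)\asymp\frac{M}{\log M}\log^2\frac1\varepsilon+\frac{M\log M}{\lambda(1+\lambda)},\tag{3}$$

*with absolute implied constants. Algorithm 1 attains the upper bound. The lower bound holds even with equal variances and no outliers.*

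The next theorem replaces Assumption 1 by an exact condition when $\sigma$ is fixed. The function $\psi-I$ is convex, is negative at $1$ and tends to infinity. It therefore has a unique zero $u^*>1$. Put $\beta^*(\sigma)=1/\psi(u^*)$.

**Theorem 2.** *Fix $\sigma>0$ and $0<\varepsilon\le\varepsilon_0$. Let $M\to\infty$ with $p/\log M\to\beta\in(0,\infty)$.*

*(a) If $\beta>\beta^*(\sigma)$, then $N^*_=(\varepsilon)=\Theta(M/\log M)$. Algorithm 2 attains this in time polynomial in $M$.*

*(b) If $\beta<\beta^*(\sigma)$, then $N^*_=(\varepsilon)\ge M^{1+\delta}$ for some $\delta=\delta(\sigma,\beta)>0$ and all large $M$, even without outliers.*

To compare with clustering, consider the mixture with $M$ equal weights and variances $\sigma^2$. Say that *matching is impossible* if every rule that selects one of $x_2,\dots,x_N$ selects a member of the cluster of $x_1$ with probability $o(1)$, conditionally on such a member existing.

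**Corollary 1.** *Fix $0<\varepsilon\le\varepsilon_0$ and let $M\to\infty$.*

*(a) Under Assumption 1 with $\lambda\le1$, counting needs order $M\ell/\lambda$ observations. With that many, Algorithm 1 recovers every cluster exactly with probability $1-o(1)$.*

*(b) Under Assumption 1 with $1\ll\lambda\ll\ell$, counting is possible with $N\asymp M\ell/\lambda^2$, while matching is impossible. This $N$ is $o(M)$ if $\lambda\gg\sqrt\ell$.*

*(c) In the setting of Theorem 2 with $\beta^*(\sigma)<\beta<2/\log(1+\sigma^{-2})$, counting is possible with $N\asymp M/\ell$, while matching is impossible. This interval is nonempty for every $\sigma$.*

These three statements are proved in Appendix D.

### 3.3 Computational Complexity

Algorithm 1 uses $O(N^2p)+N^{k+O(1)}$ arithmetic operations. At the sample size (3) with $\varepsilon$ fixed, $k=O(1+\ell/\lambda)$. The time is thus polynomial if $\lambda\gtrsim\ell$, which Assumption 1 ensures for bounded $\sigma$. It is quasi-polynomial if $\lambda\ge1$.

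Algorithm 2 uses $(|Y|Np)^{O(1)}=M^{O(1)}$ operations. Its net can be built from the points of $\alpha\mathbb Z^p$ within $\|\cdot\|_*$-distance $\alpha/2$ of $\Omega$, by moving each to a nearest point of $\Omega$.

## 4 Comparison of Counting and Clustering

This section evaluates the formulas above. No experiments are reported. For fixed $\varepsilon$, Theorem 1 has three regimes.

| Regime | Estimating $m$ within $\varepsilon M$ | Finding $m$ exactly |
|---|---|---|
| $\lambda\le1$ | $M\log M/\lambda$ | $M\log M/\lambda$ |
| $1\le\lambda\le\log M$ | $M\log M/\lambda^2$ | $M\log M$ |
| $\lambda\ge\log M$ | $M/\log M$ | $M\log M$ |

For fixed $\sigma$, the critical values of $p/\log M$ in Corollary 1(c) are as follows.

| $\sigma$ | Sublinear counting is possible above | Matching is impossible below |
|---|---|---|
| 0.25 | 0.016 | 0.71 |
| 0.5 | 0.095 | 1.24 |
| 1 | 0.63 | 2.89 |
| 2 | 4.07 | 8.96 |

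These thresholds are asymptotic. The value $\beta^*$ reflects the Gaussian tail of the centers and their independence from the weights.

## 5 Conclusion

The cost of counting the clusters of model (1) is the noiseless cost plus one explicit noise term. For fixed variance, a sharp dimension threshold separates sublinear from polynomially superlinear sample sizes. In both results, a small and atypical set of clusters determines the total number.

Three questions remain open. First, Algorithm 1 is not polynomial when $\lambda\ll\log M$, and a computational gap is plausible there. Second, the exponent $\delta$ in Theorem 2(b) is not determined. Third, the upper bounds use the randomness of the centers, and the answer for arbitrary separated centers may differ.

## Supplementary Materials

Appendix A collects standard facts. Appendix B proves the lemmas on polynomials and Poisson processes. Appendix C analyzes the algorithms and constructs the indistinguishable mixtures. Appendix D derives the main statements.

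## Appendix A. Preliminaries

Throughout, $M$ is large, and "with high probability" means with probability $1-o(1)$. Let $\varphi_\mu$ be the density of $\mathcal N(\mu,\sigma^2I_p)$. Let $g_j=\mathbb E_\mu\varphi_\mu^{\otimes j}$, with $\mu\sim\mathcal N(0,I_p)$, be the joint density of $j$ members of one cluster. Write $g=g_1$ and

$$\iota(x,\mu)=\log\frac{\varphi_\mu(x)}{g(x)}=\frac p2\Big(\log(1+\sigma^{-2})-\frac{\|x-\mu\|_*^2}{\sigma^2}+\theta\|x\|_*^2\Big).\tag{4}$$

**Lemma 1** (Standard Gaussian facts; see Boucheron et al., 2013).

*(a) Let $Z_1,\dots,Z_q$ be i.i.d. $\mathcal N(0,\Gamma)$, and let $A$ be symmetric with $\|\Gamma^{1/2}A\Gamma^{1/2}\|_F\le B$. For $0<t\le B$, the average of $Z_i^\top AZ_i$ differs from its mean by more than $t$ with probability at most $2e^{-cqt^2/B^2}$, where $c>0$ is absolute.*

*(b) If $x\sim\mathcal N(\mu,\varsigma^2I_p)$, then $\mathbb E\|x\|_*$ is within $\varsigma/\sqrt p$ of $(\|\mu\|_*^2+\varsigma^2)^{1/2}$. Each tail of $\|x\|_*$ at distance $t$ from its mean has probability at most $e^{-pt^2/(2\varsigma^2)}$.*

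*(c) If $\mu\sim\mathcal N(0,I_p)$ and $u>1$, then $\mathbb P(\|\mu\|_*^2\ge u)\le e^{-p\psi(u)}$. For fixed $u$ and $\alpha$, $\mathbb P(\mu\in\Omega)=e^{-p\psi(u)+o(p)}$.*

*(d) If a set has standard Gaussian measure $\Phi(-z)$, its Euclidean $a$-neighborhood has measure at least $\Phi(a-z)$.*

The next lemma measures the dependence within a cluster.

**Lemma 2.** *If $j\theta\le1/8$, then*

$$\int\frac{g_j^2}{g^{\otimes j}}\le e^{j^2\lambda},\qquad\int\frac{(g_j\otimes g)^2}{g_{j+1}}\le e^{4j\lambda}.$$

*If $\theta\le1/2$, then $\mathrm{KL}(g_{j+1}\,\|\,g_j\otimes g)\le j\lambda$ for all $j$.*

*Proof.* The $p$ coordinates are independent. For centered univariate Gaussian densities $q',q$ with variance ratio $a<2$, one has $\int q'^2/q=(1-(a-1)^2)^{-1/2}$. The correlation matrix of $j$ members has eigenvalue $1+(j-1)\theta$ once and $1-\theta$ with multiplicity $j-1$. The first integral is therefore

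$$\big[(1-(j-1)^2\theta^2)(1-\theta^2)^{j-1}\big]^{-p/2}.$$

The laws $g_{j+1}$ and $g_j\otimes g$ differ only in the correlation $\varrho$ between the last point and the sum of the others. Here $\varrho^2=j\theta^2/(1+(j-1)\theta)\le\min(\theta,j\theta^2)$. The second integral equals $(1-\varrho^2)^p(1-4\varrho^2)^{-p/2}$, and the divergence equals $-\frac p2\log(1-\varrho^2)$. All three bounds follow from $-\log(1-y)\le2y$ on $[0,1/2]$. ∎

For a function $F$ of finite point configurations, let $D_xF(\eta)=F(\eta+\delta_x)-F(\eta)$ and $D^j_{x_1,\dots,x_j}=D_{x_1}\cdots D_{x_j}$.

**Lemma 3** (From Last and Penrose, 2011, Theorem 1.1). *Let $\xi$ be a Poisson process with integrable intensity $\Lambda(x)$, let $\zeta$ be an independent finite point process, and let $|F|\le1$. Then $T_j(x)=\mathbb E D^j_xF(\xi+\zeta)$ satisfies $|T_j|\le2^j$ and $\int T_j^2\,\Lambda^{\otimes j}\le j!$.*

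*Proof.* The cited theorem states that $\mathbb E\tilde F(\xi)^2=\sum_{j\ge0}\frac1{j!}\int(\mathbb ED^j_x\tilde F(\xi))^2\Lambda^{\otimes j}$ for square integrable $\tilde F$. Apply it to $\tilde F(\cdot)=\mathbb EF(\cdot+\zeta)$. The bound $2^j$ is immediate. ∎

**Lemma 4** (From Wu and Yang, 2019, Theorem 2). *Let $1/M\le\varepsilon\le1/4$, and consider discrete distributions whose nonzero masses are at least $1/M$. An integer-valued estimator of the support size whose error is below $\varepsilon M$ with probability $0.9$ on this class needs $\Omega(M\log^2(1/\varepsilon)/\log M)$ samples.*

Their proof tests between two priors, so it also covers randomized estimators.

## Appendix B. Proofs of Key Lemmas

First, the coefficients (2) are shown to give each cluster an expected contribution close to one.

**Lemma 5.** *In (2), $L\le2\kappa+440\kappa^2/s$. Moreover $a_i=0$ for $i\le\kappa$, $a_i=1$ for $i>L$, $|a_i|\le e^{14L}$, and*

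$$|\mathbb E\,a_{\mathrm{Poi}(t)}-1|\le e^{-\kappa}\quad\text{for all }t\ge s.$$

*Proof.* The bound on $L$ follows from the definition of $n$. The polynomial $f$ has degree $n-1$, and $f(R\sin^2\phi)=\sin^2(n\phi)/(n\sin\phi)^2$ is the normalized Fejér kernel. Hence $f(0)=1$ and $0\le f(t)\le\min(1,R/(n^2t))$ on $[0,R]$. Also $f(z)$ is a convex combination of the $\mathsf T_i(1-2z/R)$ with $i<n$. Since $|\mathsf T_i(z)|\le(1+2|z|)^i$, it follows that $|f(z)|\le(7y)^n$ for complex $z$ with $|z|=yR$, $y\ge1$.

The polynomial $H$ satisfies $0\le H(y)\le(4y)^\kappa$ on $[0,1]$ and $|H(z)|\le(1+2|z|)^{2\kappa}$. Therefore

$$|H(f(z))|\le(21y)^L\quad\text{for }|z|=yR,\ y\ge1.\tag{5}$$

Since $1-H$ vanishes to order $\kappa+1$ at $1$, we have $P(t)=e^t+O(t^{\kappa+1})$. So $a_i=0$ for $i\le\kappa$. Since $\deg P\le L$, $a_i=1$ for $i>L$. For $i\le L$, Cauchy's estimate gives $|P^{(i)}(0)|\le i!R^{-i}21^Le^R\le21^Le^{10L}$, so $|a_i|\le e^{14L}$.

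Finally,

$$1-\mathbb E\,a_{\mathrm{Poi}(t)}=e^{-t}P(t)=H(f(t))\,\mathbb P(\mathrm{Poi}(t)\le\kappa).$$

For $s\le t\le R$, its modulus is at most $(4R/(n^2s))^\kappa\le(4/11)^\kappa\le e^{-\kappa}$. For $t=yR\ge R$, use (5) and $\mathbb P(\mathrm{Poi}(t)\le\kappa)\le2^\kappa e^{-t/2}$. The modulus is then at most $2^\kappa(21ye^{-5y})^L\le e^{-\kappa}$, because $L\ge2\kappa$. ∎

The lower bounds need two weight distributions that agree in their first few moments and in a long range of high moments. They are obtained by duality from a growth estimate of Bernstein–Walsh type.

**Lemma 6.** *Let $R\ge2s$ and $B\ge1$. If a polynomial $Q$ of degree at most $L$ satisfies $|Q(t)|\le t/s$ on $[s,R]$, then $|Q(z)|\le36B\exp(4L\sqrt{Bs/R})$ for all complex $|z|\le Bs$.*

*Proof.* Put $a=(\sqrt R-\sqrt s)/(\sqrt R+\sqrt s)$ and $A=(\sqrt R+\sqrt s)^2/4\le R$. Define

$$z(\omega)=A(1-a\omega)(1-a/\omega)=s-\frac{(R-s)(1-\omega)^2}{4\omega}.$$

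On the unit circle, $z(\omega)=A|1-a\omega|^2\in[s,R]$. The function $\omega^LQ(z(\omega))/(1-a\omega)^2$ is analytic on the closed unit disc. By the maximum principle it is bounded there by $A/s$.

Given $|z|\le Bs$, choose $0<|\omega|\le1$ with $z(\omega)=z$. Then $|1-\omega|^2/|\omega|\le y^2$, where $y=4\sqrt{Bs/R}$. Hence $|1-\omega|\le y$ and $\log(1/|\omega|)\le|\omega|^{-1/2}-|\omega|^{1/2}\le y$. Since $1-a\le y/2$, also $|1-a\omega|\le3y/2$. Thus $|Q(z)|\le(R/s)(3y/2)^2e^{Ly}$, which is the claim. ∎

For a signed measure $\tau=\tau^+-\tau^-$, write $\tau_j=\int t^j\,d\tau$.

**Lemma 7.** *Let $s>0$ and let $J\ge1$ be an integer.*

*(a) There is a signed measure $\tau$ on $[s,16J^2s]$ with $\tau_0=1$, $\tau_1=\dots=\tau_J=0$ and $\int(t/s)\,d|\tau|\le100$.*

*(b) Let $R\ge16J^2s$, and let the integers $L,k$ satisfy $L\ge J$ and $k\ge100J\max(1,L\sqrt{s/R})$. There is a signed measure $\tau$ on $[s,R]$ with $\tau_0=1$, $\int(t/s)\,d|\tau|\le200$, and $\tau_j=0$ for $1\le j\le J$ and for $k<j\le L$.*

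*Proof.* Give the continuous functions on the interval the norm $\max|Q(t)|s/t$. By the Hahn–Banach and Riesz theorems, a functional of norm at most $C$ on a space of polynomials is represented by a measure with $\int(t/s)\,d|\tau|\le C$.

(a) By Lemma 6 with $B=1$, the functional $Q\mapsto Q(0)$ on polynomials of degree at most $J$ has norm at most $36e<100$.

(b) Let $\tau'$ be the measure from (a), and let $Q_k$ be the part of $Q$ of degree at most $k$. On polynomials of degree at most $L$, the functional $Q\mapsto\int Q_k\,d\tau'$ takes the required values on monomials. If $Q$ has norm at most one, Lemma 6 bounds it by $1728J^2e^{0.28k}$ on $|z|=48J^2s$. Cauchy's estimate then gives

$$|Q(t)-Q_k(t)|\le1728J^2e^{0.28k}3^{-k}\le1\quad\text{for }|t|\le16J^2s.$$

The functional therefore has norm at most $\int(t/s+1)\,d|\tau'|\le200$. ∎

These measures are now turned into random mixtures. For a finite measure $\Pi$ on $(0,\infty)$, draw a Poisson process of components $(t,\mu)$ with intensity $\Pi\otimes\mathcal N(0,I_p)$. Each component generates a Poisson process with intensity $t\varphi_\mu$. Let $\eta[\Pi]$ be the union of these points, without labels.

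Put $h=M/1000$. For $\tau$ from Lemma 7, define a base process and an independent perturbation by

$$\bar\eta=\eta[h\delta_s],\qquad\eta_r=\eta[h(1-r)\tau^-+hr\tau^+],\quad0\le r\le1.$$

**Lemma 8.** *Suppose that $\tau$ is supported on $[s,R]$, with $R/s=o(M)$ and $Ms\to\infty$. If $\mathrm{TV}(\bar\eta+\eta_0,\bar\eta+\eta_1)\to0$, then $N^*_=(\varepsilon_0)>Ms/2000$, even without outliers.*

*Proof.* In either process, the sum $\Sigma$ of all the $t$'s has mean in $[hs,201hs]$ and variance at most $201hsR=o(h^2s^2)$. With high probability, $\Sigma\le Ms$ and there are at least $hs/2$ points. The weights $t/\Sigma$ are then at least $1/M$. Given the $t$'s and the number of points, the points in random order are a sample from (1) with these weights.

The numbers of components are Poisson, with means at most $201h$ that differ by $h\tau_0=h$. Each is within $h/10$ of its mean with high probability. An estimator with error $\varepsilon_0M=h/4$ from at most $hs/2$ points would give a test with both errors at most $0.1+o(1)$. This contradicts the hypothesis. ∎

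The total variation is controlled by differentiating in $r$.

**Lemma 9.** *Let $\zeta$ be a finite point process independent of $\eta_r$, let $|F|\le1$, and put $T_j(x)=\mathbb ED^j_xF(\zeta+\eta_r)$. Then*

$$\frac d{dr}\mathbb EF(\zeta+\eta_r)=h\,\mathbb E_\mu\Delta(\mu),\qquad\Delta(\mu)=\sum_{j\ge1}\frac{\tau_j}{j!}\int T_j\,\varphi_\mu^{\otimes j},$$

*and $|\Delta(\mu)|\le400$.*

*Proof.* The clusters form a Poisson process whose finite intensity is affine in $r$. Expand the expectation according to the number of clusters and differentiate the series. The derivative is $h\,\mathbb E_\mu\Delta(\mu)$, where

$$\Delta(\mu)=\int\mathbb E\big[F(\zeta+\eta_r+\chi_{t,\mu})-F(\zeta+\eta_r)\big]\,\tau(dt)$$

and $\chi_{t,\mu}$ is an independent Poisson process with intensity $t\varphi_\mu$. This gives $|\Delta|\le400$.

The difference in brackets is the sum of $D^{|S|}_SF(\zeta+\eta_r)$ over nonempty $S\subset\chi_{t,\mu}$. The subsets of size $j$ contribute $(t^j/j!)\int T_j\varphi_\mu^{\otimes j}$ in expectation. The series converges absolutely because $|T_j|\le2^j$. ∎

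## Appendix C. Proofs of the Upper and Lower Bounds

Step 4 of Algorithm 1 finds every large cluster exactly, however many small clusters and outliers surround it.

**Proposition 1.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose there are at most $M^2$ observations, $\theta p\ge C_1\ell$, and*

$$\max(2,C_1\ell/\lambda)\le k\le p/(C_1\ell).$$

*Given the labels, with probability at least $1-4/M$, every group is exactly one cluster, and every cluster with at least $k$ members is a group.*

*Proof.* Given the labels, the $p$ coordinates of the data are i.i.d. centered Gaussian vectors. Their covariance has diagonal entries at most $1/\theta$. An off-diagonal entry is $1$ for two members of one cluster and $0$ otherwise. The restriction to a $k$-set has operator norm at most $k+1/\theta$.

Apply Lemma 1(a) to $V(S)$ with $B=2(1+1/(\theta k))$. For $C_1$ large,

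$$\mathbb P(|V(S)-\mathbb EV(S)|>0.01)\le2e^{-c\min(p,\lambda k^2)}\le2M^{-3k}.$$

With probability at least $1-2/M$, no $k$-set has such a deviation. Assume this event, which depends only on the first block.

Any $k$ members of one cluster then have $V\ge0.99$. Conversely, $\mathbb EV(S)$ is the fraction of pairs in $S$ that share a cluster. It is at most $(n_S-1)/(k-1)$, where $n_S$ is the largest number of points of $S$ in one cluster, each outlier counting as its own cluster. So $V(S)\ge0.95$ implies $n_S-1\ge0.94(k-1)$. For such an $S$, $\mathbb EW(i,S)\ge0.94$ if $i$ is in the majority cluster of $S$, and $\mathbb EW(i,S)\le0.06$ otherwise.

Consider the ideal run of Step 4, which always removes the true majority cluster of $S$. It uses at most $M^2$ sets $S$, and they are independent of the second block. Each $W(i,S)$ averages products of two Gaussians with variances at most $1/\theta$ and $1+2/(\theta k)$. Lemma 1(a) applies with $B^2$ equal to the product of these bounds, and gives

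$$\mathbb P(|W(i,S)-\mathbb EW(i,S)|>1/4)\le2e^{-c\min(\theta p,\lambda k)}\le2M^{-5}.$$

By a union bound over at most $M^4$ pairs, the actual run equals the ideal run except with probability $2/M$. The ideal run stops only when no cluster with $k$ members remains. ∎

Next, the isolated sets of Algorithm 2 are shown to form an almost unbiased sample of the clusters.

**Proposition 2.** *In the setting of Theorem 2(a), there are constants $u,b,\alpha,K$ and $\delta\in(0,1)$, depending only on $\sigma$ and $\beta$, with the following property. For a sample of size $\mathrm{Poi}(sM)$ with $s\le1$, with high probability,*

$$\Big|\hat n_i-\sum_j\mathbb P(N_j=i)\Big|\le M^{1-\delta}\quad\text{for all }K\le i\le\ell.$$

*This is uniform over admissible mixtures with $\sigma_j=\sigma$.*

*Proof.* **Constants.** The solution $u>1$ of $\beta\psi(u)=1$ is below $u^*$, so $I>\psi$ there. Decrease it slightly to obtain $u>1$ with

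$$\beta\psi(u)<1<\beta I(u).$$

The volume of $A_t(y)$ is at most $(2\pi e(\sigma+t)^2)^{p/2}$. For small $t$, all its points have $\|x\|_*^2\ge1+\sigma^2$, and at such points the outlier density is at most $g$. Multiplying the volume by the maximum of $g$ bounds the mass of $A_t(y)$ by $e^{-p(I(u)-O(t))}$. Hence there are $b,\delta_1>0$ such that

$$A_{2b}(y)\text{ has mass at most }M^{-1-\delta_1}\text{ under }g\text{ and under the outlier law, for all }y.\tag{6}$$

Call a member $x$ of cluster $j$ *typical* if $\|x-\mu_j\|_*\le\sigma+b/2$ and $\|x\|_*\ge\sqrt{u+\sigma^2}-b$. By Lemma 1(b), after decreasing $\delta_1$, a member is atypical with probability at most $M^{-\delta_1}$ whenever $\|\mu_j\|_*\ge\sqrt u-b/4$.

Put $\alpha'=((\sigma+4\alpha)^2-\sigma^2)^{1/2}\ge4\alpha$. Choose $\alpha$ so small that

$$\alpha'\le b/4,\qquad\sqrt u-\alpha'>1,\qquad\beta\psi((\sqrt u-\alpha')^2)\ge\beta\psi(u)-\delta_1/2.\tag{7}$$

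The constant $K$ is chosen last and is large. Once $1+\sigma^2/K\le u$, comparison of densities on $\Omega$ gives $\pi_i\ge\pi_\infty$ for $i\ge K$, where $\pi_\infty=\mathbb P(\mu\in\Omega)=M^{-\beta\psi(u)+o(1)}$. In particular, $M\pi_\infty$ is at least a positive power of $M$.

**Step 1: most true clusters with mean in $\Omega$ are isolated.** Let $Z_i$ count the clusters with $i$ members and sample mean in $\Omega$. It is a sum of independent indicators, with mean $\pi_i\sum_j\mathbb P(N_j=i)\le M\pi_i$.

Condition on the size $i\in[K,\ell]$ and the mean $\bar x\in\Omega$ of one cluster. Take $y\in Y$ within $\alpha$ of $\bar x$. Each member has conditional law $\mathcal N(\bar x,\sigma^2(1-1/i)I_p)$. For large $K$, Lemma 1(b) puts all members in $A_{2\alpha}(y)$, except with probability $M^{-\Omega(1)}$. The other observations are independent of this cluster. By (6), they enter $A_b(y)$ with probability at most $M^{-\delta_1}$.

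Chebyshev's and Markov's inequalities now give $\delta_2>0$ such that, with high probability and for all $K\le i\le\ell$, the number of isolated true clusters of size $i$ is

$$\pi_i\sum_j\mathbb P(N_j=i)+O(\pi_iM^{1-\delta_2}).\tag{8}$$

**Step 2: every isolated set has a center nearby.** Call cluster $j$ *near* $y$ if $\|\mu_j-y\|_*\le\alpha'$. Put $a=\alpha\sqrt p/(2\sigma)$. If $j$ is not near $y$, Lemma 1(b) bounds the $\varphi_{\mu_j}$-mass of $A_{2\alpha}(y)$ by $e^{-2a^2}$. This mass is therefore $\Phi(-z)$ with $z\ge a$.

The set $A_b(y)$ contains the Euclidean $\sigma a$-neighborhood of $A_{2\alpha}(y)$. Also $\Phi(-z)\le e^{-a^2/2}\Phi(a-z)$ for $z\ge a$. By Lemma 1(d), for some $\delta_3>0$,

$$\int_{A_{2\alpha}(y)}\varphi_{\mu_j}\le M^{-\delta_3}\int_{A_b(y)}\varphi_{\mu_j}.\tag{9}$$

Condition on the centers, so that the data form a Poisson process. Recall that $|Y|=M^{O(1)}$, and let $C$ be a large constant. For each $y\in Y$ there are two cases.

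- The expected count in $A_b(y)$ exceeds $C\ell$. Then the count is at most $\ell$ with probability at most $1/(M|Y|)$.
- The expected count is at most $C\ell$. By (6) and (9), the outliers and the clusters not near $y$ have expected count at most $M^{-\delta_1}+C\ell M^{-\delta_3}$ in $A_{2\alpha}(y)$. For large $K$, they put $K$ or more points there with probability at most $1/(M|Y|)$.

So with high probability, whenever $S$ is isolated with net point $y$, it contains a member of a cluster $j$ near $y$, and the expected count in $A_b(y)$ is at most $C\ell$. The typical members of that cluster lie in $A_b(y)$, so $t_j\le2C\ell$.

**Step 3: few isolated sets are false.** Call a cluster *bad* if $\|\mu_j\|_*\ge\sqrt u-\alpha'$, $t_j\le2C\ell$, and either it has an atypical member or $A_{2b}(\mu_j)$ contains a nonmember. In Step 2, $A_b(y)\subset A_{2b}(\mu_j)$. So $S$ is exactly cluster $j$ unless $j$ is bad.

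By Lemma 1(c), (6) and (7), the expected number of bad clusters is at most

$$M\,e^{-p\psi((\sqrt u-\alpha')^2)}(2C\ell+1)M^{-\delta_1}\le\pi_\infty M^{1-\delta_1/3}.$$

With high probability there are at most $\pi_\infty M^{1-\delta_1/4}$ of them, each with at most $\ell^2$ members. The chosen family is disjoint, so at most $\ell^2\pi_\infty M^{1-\delta_1/4}$ of its sets are not true clusters.

By maximality, an isolated true cluster outside the family meets one of these false sets. Each false set meets at most $\ell$ clusters. Combining these counts with (8) and dividing by $\pi_i\ge\pi_\infty$ proves the proposition. ∎

The lower bounds come next. In the first, moments of order up to about $\ell/\lambda$ are hidden by the noise, so they need not be matched.

**Proposition 3.** *Under Assumption 1, suppose that $k=\lfloor\ell/(100\lambda)\rfloor\ge2000$. Let $s=c_1\min(k,k^2/\ell)$, where $c_1$ is a small absolute constant. Then $N^*_=(\varepsilon_0)>Ms/2000$, even without outliers.*

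*Proof.* Take $J=20$, $R=\max(\ell,16J^2s)$ and $L=\lceil20R\rceil$. Then

$$L\sqrt{s/R}\le21\sqrt{sR}\le21k\max(\sqrt{c_1},4Jc_1),$$

so Lemma 7(b) provides a measure $\tau$. Assumption 1 gives $k\theta\le1/100$ and $\lambda\ge\ell M^{-1/10}$. Hence $s,R\le M^{1/10}$. Also $R/s=O(\ell^2)$. By Lemma 8, it suffices to show that $\mathrm{TV}(\bar\eta+\eta_0,\bar\eta+\eta_1)\to0$.

**Step 1: add an artificial background.** Let $\xi$ be an independent Poisson process with intensity $M^{1/3}g$. Apply Lemma 9 with $\zeta=\xi+\bar\eta$. The derivative is $\sum_{j\ge1}(h\tau_j/j!)\int T_jg_j$, and $h|\tau_j|\le MR^j$. The terms with $j\le20$ or $k<j\le L$ vanish.

For $20<j\le k$, the Cauchy–Schwarz inequality and Lemmas 2 and 3 give

$$\Big|\int T_jg_j\Big|\le\Big(\int T_j^2g^{\otimes j}\Big)^{1/2}\Big(\int\frac{g_j^2}{g^{\otimes j}}\Big)^{1/2}\le\sqrt{j!}\,M^{-j/6}M^{j/200}.$$

These terms total at most $M\sum_{j\ge21}M^{-0.06j}=o(1)$. The terms with $j>L$ total at most

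$$M\sum_{j>L}\frac{(2R)^j}{j!}\le M\sum_{j>L}e^{-j}=o(1).$$

The bounds are uniform in $F$ and $r$. Integrating over $r$ gives $\mathrm{TV}(\xi+\bar\eta+\eta_0,\ \xi+\bar\eta+\eta_1)\to0$.

**Step 2: remove the background.** It remains to prove that $\mathrm{TV}(\bar\eta+\xi,\bar\eta)\to0$.

Let $\Xi$ be a Poisson process with intensity $\nu q$, where $q$ is a positive probability density. Adding an independent point with density $q'$ gives likelihood ratio $\nu^{-1}\sum_{y\in\Xi}q'(y)/q(y)$. This ratio has variance $\nu^{-1}\int q'^2/q$. The total variation is at most half the square root of that variance.

The clusters of $\bar\eta$ with exactly $j$ members, listed in random order, form independent Poisson processes of $j$-tuples. Their intensities are $\nu_jg_j$, where $\nu_j=he^{-s}s^j/j!$. For $n=\lfloor s\rfloor$, Stirling's formula gives

$$\min(\nu_n,\nu_{n+1})\ge ch\min(s,s^{-1/2})\ge M^{0.94}.$$

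Let $\chi\sim g_n$ and $x\sim g$ be independent, with $\chi$ empty if $n=0$. Apply the preceding fact with $q'=q=g_n$, and then with $q'=g_n\otimes g$ and $q=g_{n+1}$. Since $e^{4n\lambda}\le M^{0.04}$, Lemma 2 shows that both $\bar\eta+\chi$ and $\bar\eta+\chi+\delta_x$ are within $\frac12M^{-0.45}$ of $\bar\eta$. Therefore

$$\mathrm{TV}(\bar\eta+\delta_x,\bar\eta)\le\mathrm{TV}(\bar\eta,\bar\eta+\chi)+\mathrm{TV}(\bar\eta+\chi+\delta_x,\bar\eta)\le M^{-0.45}.$$

Adding the points of $\xi$ one at a time gives $\mathrm{TV}(\bar\eta+\xi,\bar\eta)\le M^{1/3-0.45}\to0$. ∎

In the second lower bound, the base clusters themselves cover every location that a new cluster is likely to occupy.

**Proposition 4.** *In the setting of Theorem 2(b), there is $\delta_0>0$ such that $N^*_=(\varepsilon_0)>M^{1+\delta_0/2}/2000$, even without outliers.*

*Proof.* Now the solution $u>1$ of $\beta\psi(u)=1$ exceeds $u^*$. Increase it slightly to obtain $u$ and $\gamma>0$ with

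$$\beta\psi(u)>1,\qquad\beta I(u)<1-4\gamma.$$

By Lemma 1(c), $M\,\mathbb P(\|\mu\|_*^2>u)\to0$.

**Step 1: covering.** Fix $\mu$ with $\|\mu\|_*^2\le u$, and let $x\sim\varphi_\mu$. The mean of $\theta\|x\|_*^2$ is at most $\theta u+1-\theta<u$. By (4), the mean of $\iota(x,\mu)$ is $pI(\|\mu\|_*^2)\le pI(u)$. Lemma 1(b) gives $\delta_0\in(0,\gamma]$, independent of $\mu$, such that

$$G_\mu=\{x:\theta\|x\|_*^2\le u,\ \iota(x,\mu)\le(1-3\gamma)\ell\}$$

has $\varphi_\mu$-mass at least $1-M^{-\delta_0}$.

Take $s=M^{\delta_0/2}$, $J=\lceil2/\delta_0\rceil$ and $\tau$ from Lemma 7(a). Given its centers $\mu'_1,\mu'_2,\dots$, the process $\bar\eta$ is Poisson with intensity $\Lambda=s\sum_i\varphi_{\mu'_i}$.

Fix $x\in G_\mu$. The posterior law of a center $\mu'$ given $x$ is $\mathcal N(\theta x,(1-\theta)I_p)$. Under this law, $\iota(x,\mu')$ has mean $pI(\theta\|x\|_*^2)\le pI(u)$. By Lemma 1(b), it is at most $(1-3\gamma)\ell$ with probability at least $1/2$. The posterior has density $e^{\iota(x,\mu')}$ with respect to the prior, so

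$$Z=\sum_ie^{\iota(x,\mu_i')}\,\mathbf 1\{\iota(x,\mu'_i)\le(1-3\gamma)\ell\}$$

has mean at least $h/2$. Its summands lie in $[0,M^{1-3\gamma}]$. The Chernoff bound for Poisson sums gives

$$\mathbb P(Z<h/4)\le\exp\big(-h/(16M^{1-3\gamma})\big)\le e^{-M^{2\gamma}}.$$

If $Z\ge h/4$, then $\Lambda(x)\ge hg(x)/4$, and so $\varphi_\mu(x)\le M^{-2\gamma}\Lambda(x)$.

Split $\varphi_\mu=f_1+f_2$, where $f_1=\varphi_\mu\mathbf 1\{\varphi_\mu\le M^{-2\gamma}\Lambda\}$. By Fubini's theorem and Markov's inequality, with probability at least $1-M^{\delta_0}e^{-M^{2\gamma}}$ over the base centers,

$$\int f_1^2/\Lambda\le M^{-2\delta_0},\qquad\int f_2\le2M^{-\delta_0}.\tag{10}$$

**Step 2: interpolation.** Condition on the base centers and apply Lemma 9 with $\zeta=\bar\eta$. Suppose (10) holds. Expand $\varphi_\mu^{\otimes j}=(f_1+f_2)^{\otimes j}$ and consider a term with $i$ factors $f_1$.

Fix the other $j-i$ arguments $y$, and apply Lemma 3 to $2^{-(j-i)}D^{j-i}_yF$. By the Cauchy–Schwarz inequality, the integral of $T_j(\cdot,y)$ against $f_1^{\otimes i}$ has modulus at most $2^{j-i}\sqrt{i!}\,M^{-i\delta_0}$. Integrating over $y$ and summing over the terms gives

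$$\Big|\int T_j\varphi_\mu^{\otimes j}\Big|\le\sum_{i=0}^j\binom ji\sqrt{i!}\,M^{-i\delta_0}(4M^{-\delta_0})^{j-i}\le\sqrt{j!}\,(5M^{-\delta_0})^j.$$

Since $\tau_j=0$ for $1\le j\le J$ and $|\tau_j|\le100(16J^2s)^j$,

$$h|\Delta(\mu)|\le M\sum_{j>J}(80J^2M^{-\delta_0/2})^j=o(1).$$

The event that $\|\mu\|_*^2>u$ or that (10) fails has probability $o(1/M)$, and $h|\Delta|\le M$ there. Averaging over $\mu$ and the base centers, and integrating over $r$, gives $\mathrm{TV}(\bar\eta+\eta_0,\bar\eta+\eta_1)\to0$. Lemma 8 completes the proof. ∎

## Appendix D. Proofs of Theorems 1 and 2 and Corollary 1

In both algorithms $N'\le N$ with high probability. The retained sample may therefore be treated as having size $\mathrm{Poi}(sM)$.

**Proof of Theorem 1.** *Upper bound.* Take $C_0\ge2C_1$. Choose $N$ to be a large constant multiple of the right side of (3), so that

$$s\ge C\Big(\frac{\log^2(1/\varepsilon)}{\ell}+\frac{\ell}{\lambda(1+\lambda)}\Big)$$

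with $C$ large. Then $N\le M^2$, since $\ell/\lambda\le M^{1/10}$. Also $s\ge C\ell/(2\lambda)$ if $\lambda\le1$, and $\sqrt{s\ell}\ge\sqrt{C/2}\,\ell/\lambda$ if $\lambda\ge1$.

In both branches of Step 2, $\kappa\ge\lfloor\max(s,\sqrt{s\ell})/4000\rfloor$. Hence

$$\kappa\ge\max(2,\ C_1\ell/\lambda,\ \log(2/\varepsilon)).$$

Assumption 1 gives $p\ge C_0\ell$ and $\lambda p=(\theta p)^2\ge C_0^2\ell^2$. So $\lfloor p/(C_1\ell)\rfloor\ge\max(2,C_1\ell/\lambda)$ as well. Proposition 1 applies. Since $a_i=0$ for $i\le\kappa$ and $k\le\kappa$, with high probability $\hat m=\sum_ja_{N_j}$.

If $s>16\ell$, then $\mathbb P(N_j\le s/2)\le e^{-s/8}\le M^{-2}$ for each $j$. With high probability, every cluster is recovered and $\hat m=m$.

If $s\le16\ell$, then $\kappa\le0.004\ell$, so $\varepsilon\ge M^{-0.004}$. Lemma 5 gives $L\le\ell/100$ and $|a_i|\le M^{0.14}$. The sum $\sum_ja_{N_j}$ has bias at most $Me^{-\kappa}\le\varepsilon M/2$ and variance at most $M^{1.28}$. Chebyshev's inequality gives the claim.

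*Lower bound.* A sample from a discrete distribution can be converted into a sample from (1), by drawing a center for each symbol and adding noise. Rounding an estimate with error at most $\varepsilon M$ gives an error below $4\varepsilon M$. Lemma 4 with accuracy $4\varepsilon$ therefore gives the first term of (3).

If $\ell/(100\lambda)<2000$, the second term is $O(M/\ell)$ and is absorbed by the first. Otherwise Proposition 3 applies. It gives the second term, because $\min(k,k^2/\ell)\asymp\ell/(\lambda(1+\lambda))$. All the $o(1)$ terms used for this theorem are uniform in the parameters. ∎

**Proof of Theorem 2.** Part (b) follows from Proposition 4. The lower bound in (a) follows from Lemma 4 as above.

For the upper bound in (a), take $\delta$ from Proposition 2. The integer $\kappa$ in Algorithm 2 is constant. Choose $N$ so that $s\sim C\kappa^2/\ell$, with $C$ large enough that $14L\le\delta\ell/2$. Then $L\le\ell$ and $|a_i|\le M^{\delta/2}$. By Proposition 2, with high probability,

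$$\hat m=\sum_j\mathbb E\,a_{N_j}-\sum_j\mathbb P(N_j>\ell)+O(\ell M^{1-\delta/2}).$$

By Lemma 5, the first sum is within $\varepsilon M/2$ of $m$. By Markov's inequality, the second is at most $sM/\ell=o(M)$. The running time was bounded in Section 3.3. ∎

**Proof of Corollary 1.** Part (a) follows from Theorem 1 and the case $s>16\ell$ of its proof. The counting claims in (b) and (c) follow from the two theorems. The interval in (c) is nonempty because $\psi(u^*)=I(u^*)>I(1)$.

For matching, reveal the labels of $x_2,\dots,x_N$, and let $U$ be the number of distinct labels among them. By Chebyshev's inequality, $U\ge\min(N,M)/4=M^{1-o(1)}$ with high probability. Conditioning on $x_1$ having a partner reweights the labels in proportion to $U$, so this remains true. The label of $x_1$ is then uniform on these $U$ labels, and a correct match identifies it.

In (b), $\theta=\lambda/(\theta p)=o(1)$. Compare with the law under which $x_1\sim g$ is independent of the other observations. By Lemma 2, the mutual information between the label and the data is at most

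$$N\lambda/U\le4(1+N/M)\lambda=O(\lambda+\ell/\lambda)=o(\ell).$$

Fano's inequality shows that the success probability is $o(1)$.

In (c), reveal the centers too. Choose $\gamma>0$ with $\beta I(1)<1-2\gamma$, and let $\mu$ be the center of $x_1$. By (4) and Lemma 1(b), $\iota(x_1,\mu)\le(1-\gamma)\ell$ with high probability. On this event $\varphi_\mu(x_1)\le M^{1-\gamma}g(x_1)$. Summing over the disjoint decision regions for $x_1$ bounds the success probability by $o(1)+M^{1-\gamma}/U=o(1)$. ∎
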